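\documentclass[a4paper]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\Hg}{\mathcal{H}_0^{\mathrm{gap}}}
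\newcommand{\Ha}{\mathcal{H}_1}
\newcommand{\gap}{\underline{\lambda}}

\title{A least-squares proof of level and power for the re-centred rank test of a spot covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steck (2026) obtained non-asymptotic critical values and uniform consistency for a test of the maximal rank of the deterministic spot covariance matrix of an It\^o semi-martingale with adapted drift. This note gives a short, self-contained proof of both results. Up to a dimensional factor, the test statistic is the residual sum of squares left by fitting an affine subspace to the increments in each block. In this form a single inequality removes the drift, under the null hypothesis and under the alternative. The level then follows by inserting one candidate subspace, and the power from the affine dependence of $r+2$ points in dimension $r$. No matrix concentration or Wishart theory is needed. The proof gives explicit constants and requires only $r+2$ increments per block. It also shows that the re-centred test attains the detection rates known from the model without drift.
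\end{abstract}

{\small
\noindent\textbf{MSC2020 subject classifications:} 62G10, 62M07, 60H10.\\
\textbf{Keywords:} rank test, spot covariance matrix, best-fitting affine subspace, small-ball probability, signal detection rate}

\section{Introduction}\label{sec:intro}

This note concerns the number of Brownian motions needed to drive a $d$-dimensional continuous It\^o semi-martingale $X$. Given $X(0),X(1/n),\ldots,X(1)$ and an integer $0\le r<d$, one wants to decide whether the spot covariance matrix of $X$ has rank at most $r$ throughout $[0,1]$. \citet{Steck} proposed a test that allows for an adapted drift. The main result of that paper has two parts: the test keeps its level for every sample size (Theorem~2.14 there), and it is uniformly consistent against local alternatives (Theorem~2.18 and Corollary~2.19 there). We prove both parts by an elementary argument.

\medskip
\noindent\textbf{Motivation and comparison to the literature.}
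\citet{JLT} and \citet{JP} study the maximal rank through determinants formed from a fixed number of consecutive increments, and \citet{FP} allow for observation noise. The approach through block-wise eigenvalues, with H\"older classes, spectral gaps and detection rates, is due to \citet{RW}. \citet{Steck} carries it from Brownian martingales to processes with drift by centring the increments in each block.

The proof in \citet{Steck} is the only one we know for the re-centred test. Under the null hypothesis it bounds three bias terms and six stochastic error terms, and then invokes a perturbation bound for averaged low-rank matrices \citep[Corollary~3.2]{RW}. Under the alternative it treats the centring as an error term and invokes the drift-free power theorem \citep[Theorem~3.5]{RW}, which rests on a deviation inequality for Wishart matrices. The proof below needs neither these decompositions nor the two imported results.

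Its ingredients have well-known origins. The least-squares meaning of the small eigenvalues of a scatter matrix goes back to \citet{Pearson}. Bounding a singular value through the distance of each vector from the span of the others is a standard device for random matrices, see \citet[Lemma~3.5]{RV} and, for a related Gaussian argument, \citet{SST}. We use an affine version. Deriving a lower bound by counting summands that are not small is the idea of the small-ball method \citep{KM}. From \citet{Steck} we keep the comparison with the drift-free increments, the freezing of the drift at a left endpoint and the calibration by Markov's inequality.

\medskip
\noindent\textbf{Model.}
On a filtered probability space carrying an $m$-dimensional standard Brownian motion $W$, let
\begin{equation}\label{eq:model}
\mathrm{d}X(t)=b(t)\dd t+\sigma(t)\dd W(t),\qquad t\in[0,1].
\end{equation}
The drift $b$ is adapted with $\E[\int_0^1\|b(t)\|\dd t]<\infty$. The volatility $\sigma(t)\in\R^{d\times m}$ is deterministic. Under all hypotheses considered, the spot covariance matrix $\Sigma(t):=\sigma(t)\sigma(t)^\top$ is continuous in $t$.

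\medskip
\noindent\textbf{Estimator construction.}
Put $\Delta X_i:=X(i/n)-X((i-1)/n)$ and choose $h\in(0,1]$ with $nh,h^{-1}\in\mathbb{N}$. The \emph{blocks} are the index sets $J_k:=\{knh+1,\ldots,(k+1)nh\}$ for $0\le k<h^{-1}$. Steck's re-centred estimator is
\begin{equation}\label{eq:estimator}
\hat\Sigma^{kh}:=h^{-1}\sum_{i\in J_k}\bigg(\Delta X_i-\frac1{nh}\sum_{j\in J_k}\Delta X_j\bigg)^{\otimes2}.
\end{equation}

\medskip
\noindent\textbf{Testing problem and statistical insight.}
The test rejects when the eigenvalues $\lambda_{r+1}(\hat\Sigma^{kh})$ are large on average. Centring makes the summands in \eqref{eq:estimator} dependent, but there is no need to expand them. The sum of the $d-r$ smallest eigenvalues of $h\hat\Sigma^{kh}$ is the least sum of squared distances from the increments in the block to an $r$-dimensional \emph{affine} subspace. This residual is unchanged by a common translation of the increments, so only the variation of the drift matters. Since it is a minimum, any candidate subspace bounds it from above. Fitting a separate subspace to each of many small groups of increments bounds it from below. Once the drift is removed, these groups are independent.

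\medskip
\noindent\textbf{Main contributions.}
Theorem~\ref{thm:level} gives Steck's critical values with explicit constants. Theorem~\ref{thm:power} is a finite-sample bound for the type~II error at an arbitrary critical value, and Steck's consistency results follow from it (Corollary~\ref{cor:power}). Apart from the inequalities of Cauchy--Schwarz, Markov and Chebyshev, the only result we quote is Ky Fan's formula \eqref{eq:fan}.

The shorter argument also proves more. Because the centring is never treated as an error, blocks of length $h\sim n^{-1}$ are allowed. If $\Sigma$ is $\beta_\Sigma$-H\"older under the null hypothesis, they give the detection rate $n^{-\beta_\Sigma}$, and $\gap_r^{-1}n^{-2\beta_\Sigma}$ with a spectral gap $\gap_r$. These are the rates of \citet{RW} in the drift-free model. The slower rates in \citet{Steck} are therefore not a cost of re-centring.

\medskip
\noindent\textbf{Organisation of the paper.}
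Section~\ref{sec:test} defines the test. Subsection~\ref{sec:null} states the null hypothesis, Subsection~\ref{sec:general} introduces the residual, Subsection~\ref{sec:level} treats the level and Subsection~\ref{sec:power} the power. The two lemmas are proved in Appendices~\ref{app:residual} and~\ref{app:group}.

\paragraph*{Notation.}
We use $\|\cdot\|$ for the Euclidean and the spectral norm, $x^{\otimes2}:=xx^\top$, and $|I|$ for the length of an interval. The relations $\lesssim$, $\gtrsim$ and $\sim$ hold up to positive factors that do not depend on $n$. Throughout,
\[
p:=d-r,\qquad q:=r+2,
\]
and $\mathcal P$ is the set of orthogonal projections of rank $p$ on $\R^d$. For a symmetric $d\times d$ matrix $A$ with eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_d(A)$, the formula of \citet{Fan} reads
\begin{equation}\label{eq:fan}
\tr_{>r}(A):=\sum_{j=r+1}^d\lambda_j(A)=\min_{P\in\mathcal P}\tr(PA).
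\end{equation}
If $A$ is positive semi-definite, then clearly
\begin{equation}\label{eq:sandwich}
\lambda_{r+1}(A)\le\tr_{>r}(A)\le p\,\lambda_{r+1}(A).
\end{equation}

\section{The testing problem}\label{sec:test}

For a critical value $\kappa>0$, the statistic and the test of \citet{Steck} are
\begin{equation}\label{eq:test}
T_{n,h}:=\sum_{k=0}^{h^{-1}-1}h\,\lambda_{r+1}\big(\hat\Sigma^{kh}\big),\qquad
\varphi:=\mathbf 1(T_{n,h}>\kappa).
\end{equation}

\subsection{The null hypothesis}\label{sec:null}

The following condition on the drift is in force from now on.

\begin{assum}\label{ass:drift}
For fixed $\beta_b\in(0,1]$ and $L_b\ge0$,
\[
\E\big[\|b(t)-b(s)\|^2\big]^{1/2}\le L_b|t-s|^{\beta_b},\qquad s,t\in[0,1].
\]
\end{assum}

\citet{Steck} requires the same bound for the $L^4$-norm, which implies Assumption~\ref{ass:drift}.

\begin{definition}\label{def:null}
Fix $\beta_\Sigma\in(0,1]$ and $L_\Sigma>0$. The class $\Hn$ consists of the pairs $(\Sigma,b)$ such that $b$ satisfies Assumption~\ref{ass:drift} and
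\[
\rank(\Sigma(t))\le r,\qquad\|\Sigma(t)-\Sigma(s)\|\le L_\Sigma|t-s|^{\beta_\Sigma},\qquad s,t\in[0,1].
\]
For $r\ge1$ and $\gap_r>0$, the subclass $\Hg$ is given by the further condition $\lambda_r(\Sigma(t))\ge\gap_r$ for all $t$. According to the class being tested, we write
\[
\mu(h):=\begin{cases}
L_\Sigma h^{\beta_\Sigma}&\text{for }\Hn,\\
\gap_r^{-1}L_\Sigma^2h^{2\beta_\Sigma}&\text{for }\Hg.
\end{cases}
\]
\end{definition}

\subsection{General results}\label{sec:general}

We begin with the least-squares form of the statistic.

\begin{notation}\label{not:runs}
Write $\Delta X_i=B_i+\xi_i$, where
\[
B_i:=\int_{(i-1)/n}^{i/n}b(t)\dd t,\qquad
\xi_i:=\int_{(i-1)/n}^{i/n}\sigma(t)\dd W(t).
\]
The $\xi_i$ are independent centred Gaussian vectors with covariance matrices $\int_{(i-1)/n}^{i/n}\Sigma(t)\dd t$. A \emph{run} is a non-empty set $J\subseteq\{1,\ldots,n\}$ of consecutive indices. It covers the time interval $I_J:=\bigcup_{i\in J}[(i-1)/n,i/n]$, whose left endpoint we call $t_J$. For $x=(x_1,\ldots,x_n)\in(\R^d)^n$ put
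\[
Q_J(x):=\min_{P\in\mathcal P,\;a\in\R^d}\ \sum_{i\in J}\|P(x_i-a)\|^2,\qquad
D_J:=\sum_{i\in J}\big\|B_i-n^{-1}b(t_J)\big\|^2.
\]
\end{notation}

Here $\|P(x_i-a)\|$ is the distance from $x_i$ to the $r$-dimensional affine subspace $a+\ker P$. Thus $Q_J$ is the residual of the best affine fit, while $D_J$ measures the variation of the drift on the run. The next lemma serves both the level and the power. It is proved in Appendix~\ref{app:residual}.

\begin{lemma}[Properties of the residual]\label{lem:residual}
Let $\mathcal J$ be a family of disjoint runs, each contained in a block.
\begin{enumerate}
\item[(a)] $T_{n,h}\le\sum_kQ_{J_k}(\Delta X)$ and $\sum_{J\in\mathcal J}Q_J(\Delta X)\le p\,T_{n,h}$.
\item[(b)] For every run $J$, both $Q_J(\Delta X)\le2Q_J(\xi)+2D_J$ and $Q_J(\xi)\le2Q_J(\Delta X)+2D_J$.
\item[(c)] If $|I_J|\le\tau$ for all $J\in\mathcal J$, then $\sum_{J\in\mathcal J}\E[D_J]\le L_b^2n^{-1}\tau^{2\beta_b}$.
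\end{enumerate}
\end{lemma}

Under the null hypothesis, the kernel of $\Sigma$ at the start of a block supplies a good candidate for $P$. The resulting bound takes the place of Corollary~3.2 in \citet{RW}, to whom the two rates $\mu(h)$ are due.

\begin{proposition}[Upper bound without drift]\label{prop:null}
Under $\Hn$ or $\Hg$, every block satisfies $\E[Q_{J_k}(\xi)]\le p\,h\,\mu(h)$.
\end{proposition}

\begin{proof}
Let $u\in\ker\Sigma(kh)$ be a unit vector and let $t\in[kh,(k+1)h]$. Then
\[
u^\top\Sigma(t)u\le\|\Sigma(t)u\|=\|(\Sigma(t)-\Sigma(kh))u\|\le L_\Sigma h^{\beta_\Sigma}.
\]
Under $\Hg$, each eigenvalue $\lambda$ of $\Sigma(t)$ is zero or at least $\gap_r$. Hence $\lambda\le\gap_r^{-1}\lambda^2$, and so
\[
u^\top\Sigma(t)u\le\gap_r^{-1}\|\Sigma(t)u\|^2\le\gap_r^{-1}L_\Sigma^2h^{2\beta_\Sigma}.
\]
In both cases $u^\top\Sigma(t)u\le\mu(h)$. The kernel of $\Sigma(kh)$ contains $p$ orthonormal vectors. Taking for $P$ the projection onto their span, and $a=0$, we get
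\[
\E[Q_{J_k}(\xi)]\le\sum_{i\in J_k}\E\big[\|P\xi_i\|^2\big]=\int_{kh}^{(k+1)h}\tr(P\Sigma(t))\dd t\le p\,h\,\mu(h).\qedhere
\]
\end{proof}

\subsection{The expected test statistic and the critical values}\label{sec:level}

The following theorem contains Theorems~2.11 and~2.14 of \citet{Steck}. The constants left unspecified there can be taken as $c_1=2(d-r)$ and $c_2=2$.

\begin{theorem}\label{thm:level}
Under $\Hn$ or $\Hg$,
\begin{equation}\label{eq:mean}
\E[T_{n,h}]\le2p\,\mu(h)+2L_b^2n^{-1}h^{2\beta_b}.
\end{equation}
In particular, let $\beta_b\ge\beta_\Sigma$, $\alpha\in(0,1)$ and
\begin{equation}\label{eq:crit}
\kappa_\alpha:=\begin{cases}
2\alpha^{-1}h^{\beta_\Sigma}\big(pL_\Sigma+L_b^2n^{-1}h^{\beta_b}\big)&\text{for }\Hn,\\[2pt]
2\alpha^{-1}h^{2\beta_\Sigma}\big(p\gap_r^{-1}L_\Sigma^2+L_b^2n^{-1}\big)&\text{for }\Hg.
\end{cases}
\end{equation}
Then $\PP_{(\Sigma,b)}(T_{n,h}>\kappa_\alpha)\le\alpha$ for every $(\Sigma,b)$ in the respective class.
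\end{theorem}

\begin{proof}
Lemma~\ref{lem:residual}(a) and (b) give $T_{n,h}\le2\sum_kQ_{J_k}(\xi)+2\sum_kD_{J_k}$. Now \eqref{eq:mean} follows from Proposition~\ref{prop:null} and Lemma~\ref{lem:residual}(c) with $\tau=h$. If $\beta_b\ge\beta_\Sigma$, then $h^{2\beta_b}\le h^{\beta_\Sigma+\beta_b}\le h^{2\beta_\Sigma}$. So $\E[T_{n,h}]\le\alpha\kappa_\alpha$, and Markov's inequality applies.
\end{proof}

\subsection{Power of the test}\label{sec:power}

Under the alternative, the $(r+1)$th eigenvalue stays away from zero on some interval.

\begin{definition}\label{def:alt}
For $\hbar\in(0,1)$ and $v>0$, the class $\Ha(\hbar,v)$ consists of the pairs $(\Sigma,b)$ such that $b$ satisfies Assumption~\ref{ass:drift}, $\Sigma$ is continuous and
\begin{equation}\label{eq:alt}
\sup_{|I|\ge\hbar}\ |I|\min_{t\in I}\lambda_{r+1}(\Sigma(t))\ge v,
\end{equation}
where $I$ ranges over the closed subintervals of $[0,1]$.
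\end{definition}

The supremum is attained, by continuity and compactness. The class $\Ha(r,\beta_b,L_b,\hbar,v,C)$ of \citet{Steck} carries the additional restriction $\int_0^1\tr(\Sigma(t))\dd t\le C$ and is contained in $\Ha(\hbar,v)$ for every $C$.

We need a lower bound only for $r+2$ Gaussian increments, and only with probability $1/2$. It is proved in Appendix~\ref{app:group}.

\begin{lemma}[Lower bound without drift]\label{lem:group}
Let $J$ be a run of $q$ indices, and suppose that $\lambda_{r+1}(\Sigma(t))\ge\ell>0$ for all $t\in I_J$. Then
\[
\PP\Big(Q_J(\xi)\ge\frac{\ell}{4pq^3n}\Big)\ge\frac12.
\]
\end{lemma}

\begin{theorem}\label{thm:power}
Put $K:=256p^2q^4$. Let $nh\ge r+2$, $\hbar\in(0,1)$ and $\kappa>0$. Then every $(\Sigma,b)\in\Ha(\hbar,K\kappa)$ satisfies
\begin{equation}\label{eq:power}
\PP_{(\Sigma,b)}(T_{n,h}\le\kappa)\le\frac{16q}{n\hbar}+\frac{q^2L_b^2}{n^{1+2\beta_b}\kappa}.
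\end{equation}
\end{theorem}

\begin{proof}
We may assume $n\hbar\ge16q$, since otherwise the bound exceeds one. Let $I$ attain the supremum in \eqref{eq:alt} and put $\ell:=\min_{t\in I}\lambda_{r+1}(\Sigma(t))$, so that $\ell|I|\ge K\kappa$.

As $nh\ge q$, each block can be cut into runs of between $q$ and $2q$ indices. Those runs whose time intervals lie in $I$ cover $I$ up to a length of at most $4q/n\le|I|/2$. Hence their number $N$ is at least $n|I|/(4q)$. Shorten each of these $N$ runs to its first $q$ indices, and call the resulting family $\mathcal J$.

Let $Z$ count the runs in $\mathcal J$ for which the event in Lemma~\ref{lem:group} occurs. These events are independent, so $Z$ has mean at least $N/2$ and variance at most $N/4$. By Chebyshev's inequality,
\[
\PP(Z<N/4)\le\frac4N\le\frac{16q}{n\hbar}.
\]
On the event $\{Z\ge N/4\}$, the choice of $K$ and Lemma~\ref{lem:residual}(a) and (b) give
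\[
4p\kappa\le\frac{\ell|I|}{64pq^4}\le\frac N4\cdot\frac{\ell}{4pq^3n}\le\sum_{J\in\mathcal J}Q_J(\xi)\le2p\,T_{n,h}+2\sum_{J\in\mathcal J}D_J.
\]
If also $T_{n,h}\le\kappa$, this forces $\sum_{J\in\mathcal J}D_J\ge\kappa$. By Markov's inequality and Lemma~\ref{lem:residual}(c) with $\tau=q/n$, the last event has probability at most $q^2L_b^2n^{-1-2\beta_b}\kappa^{-1}$.
\end{proof}

Consistency is now a matter of inserting critical values. In the next statement the spectral gap $\gap_{r,n}$ may depend on $n$, and ``respectively'' refers to the two cases in \eqref{eq:crit}.

\begin{cor}\label{cor:power}
Suppose that $nh_n\ge r+2$ and $n\hbar_n\to\infty$. Then
\[
\lim_{n\to\infty}\ \inf_{(\Sigma,b)\in\Ha(\hbar_n,K\kappa_n)}\PP_{(\Sigma,b)}(T_{n,h_n}>\kappa_n)=1
\]
in each of the following cases.
\begin{enumerate}
\item[(i)] $\kappa_n=c_n\big(n^{-1}h_n^{-2}+L_bn^{-1/2}h_n^{\beta_b-1/2}\big)$ with $c_n\to\infty$.
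\item[(ii)] $\kappa_n$ is given by \eqref{eq:crit}, and
\[
h_n\gtrsim(L_\Sigma n)^{-1/(\beta_\Sigma+2)},\quad\text{respectively}\quad
h_n\gtrsim\big(\gap_{r,n}^{-1}L_\Sigma^2n\big)^{-1/(2\beta_\Sigma+2)}.
\]
\item[(iii)] $\kappa_n$ is given by \eqref{eq:crit}, $\beta_b\ge\beta_\Sigma$, $h_n\sim n^{-1}$ and, in the gap case, $\gap_{r,n}=o(n)$. Here
\[
\kappa_n\sim n^{-\beta_\Sigma},\quad\text{respectively}\quad\kappa_n\sim\gap_{r,n}^{-1}n^{-2\beta_\Sigma}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{eq:power} it suffices that $n^{1+2\beta_b}\kappa_n\to\infty$, which holds whenever $\kappa_n\gtrsim n^{-1}$. This settles (i). In (ii), the bound on $h_n$ says that $\mu(h_n)\gtrsim n^{-1}h_n^{-2}$, so $\kappa_n\ge\mu(h_n)\gtrsim n^{-1}$. In (iii), the orders of $\kappa_n$ are read off from \eqref{eq:crit}. They give $\kappa_n\gtrsim n^{-1}$ without a gap, and $n^{1+2\beta_b}\kappa_n\gtrsim n/\gap_{r,n}\to\infty$ with a gap.
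\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item[(a)] \citet{Steck} assumes $\hbar_n/h_n\to\infty$ and $nh_n\ge2(r+1)C_{d,r+1}$ for a constant $C_{d,r+1}>1$. These conditions imply $n\hbar_n\to\infty$ and $nh_n\ge r+2$. Hence case~(i) contains Theorem~2.18 of that paper, with $c'=K$.
\item[(b)] Case~(ii) contains Corollary~2.19 of that paper. The block lengths chosen there satisfy our lower bounds, and they make $\mu(h_n)$ of the same order as one of the two terms in the bracket in (i). For these block lengths, \eqref{eq:crit} is eventually smaller than the value in (i). As $\Ha(\hbar,v)$ shrinks when $v$ grows, either value may serve as the separation rate.
\item[(c)] The condition $nh\ge r+2$ cannot be weakened. The centred increments of a block sum to zero, so $\rank(\hat\Sigma^{kh})\le nh-1$, and $T_{n,h}=0$ whenever $nh\le r+1$.
\end{enumerate}
\end{remark}

\begin{example}
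Let $\beta_\Sigma=1/2$ and let the spectral gap, if present, be fixed. For $L_b=0$, \citet[Example~2.21]{Steck} obtains the detection rates $n^{-1/5}$ without a gap and $n^{-1/3}$ with a gap. With $h=(r+2)/n$, for $n$ a multiple of $r+2$, Theorem~\ref{thm:level} and Corollary~\ref{cor:power}(iii) give a level-$\alpha$ test of the same form with the rates $n^{-1/2}$ and $n^{-1}$. This holds for every $L_b\ge0$ and $\beta_b\ge1/2$.
\end{example}

\appendix

\section{Proof of Lemma~\ref{lem:residual}}\label{app:residual}

\noindent\underline{Proof of (a).}
For each $P$, the sum $\sum_{i\in J}\|P(x_i-a)\|^2$ is minimised by taking for $a$ the mean of the $x_i$, $i\in J$. In particular the minimum defining $Q_J$ is attained, because $\mathcal P$ is compact. By \eqref{eq:fan},
\[
Q_{J_k}(\Delta X)=\min_{P\in\mathcal P}\tr\big(Ph\hat\Sigma^{kh}\big)=h\,\tr_{>r}\big(\hat\Sigma^{kh}\big),
\]
so \eqref{eq:sandwich} gives $T_{n,h}\le\sum_kQ_{J_k}(\Delta X)\le p\,T_{n,h}$. A pair $(P,a)$ that is optimal for $J_k$ is a candidate for every run inside $J_k$. As the runs in $\mathcal J$ are disjoint,
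\[
\sum_{J\in\mathcal J,\,J\subseteq J_k}Q_J(\Delta X)\le Q_{J_k}(\Delta X).
\]
Summing over $k$ proves the second claim.

\medskip
\noindent\underline{Proof of (b).}
Let $(P,a)$ be optimal for $Q_J(\xi)$ and put $a':=a+n^{-1}b(t_J)$. Then $\Delta X_i-a'=(\xi_i-a)+(B_i-n^{-1}b(t_J))$, and therefore
\[
\|P(\Delta X_i-a')\|^2\le2\|P(\xi_i-a)\|^2+2\|B_i-n^{-1}b(t_J)\|^2.
\]
Summing over $i\in J$ gives the first inequality. For the second, exchange $\xi$ and $\Delta X$ and replace $b$ by $-b$. Both inequalities hold path by path, so the dependence between $b$ and $W$ plays no role.

\medskip
\noindent\underline{Proof of (c).}
For $i\in J\in\mathcal J$, the Cauchy--Schwarz inequality and Assumption~\ref{ass:drift} yield
\[
\E\big[\|B_i-n^{-1}b(t_J)\|^2\big]\le\frac1n\int_{(i-1)/n}^{i/n}\E\big[\|b(t)-b(t_J)\|^2\big]\dd t\le L_b^2n^{-2}\tau^{2\beta_b}.
\]
There are at most $n$ such indices $i$.\qed

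\section{Proof of Lemma~\ref{lem:group}}\label{app:group}

For $j\in J$, let $A_j$ be the affine hull of the $r+1$ points $\xi_i$, $i\in J\setminus\{j\}$, and let $\delta_j$ be the distance from $\xi_j$ to $A_j$. Put $\eta:=(\ell/(pn))^{1/2}$. We show that
\begin{align}
\min_{j\in J}\delta_j^2&\le q\,Q_J(\xi),\label{eq:geometry}\\
\PP\big(\delta_j<\eta/(2q)\big)&\le1/(2q)\qquad\text{for each }j\in J.\label{eq:smallball}
\end{align}
A union bound over the $q$ indices then gives $Q_J(\xi)\ge\eta^2/(4q^3)$ with probability at least $1/2$, which is the claim.

\medskip
\noindent\underline{Proof of \eqref{eq:geometry}.}
Let $(P,a)$ be optimal for $Q_J(\xi)$. The $r+2$ points $(\Id-P)\xi_i$, $i\in J$, lie in a space of dimension $r$, so they are affinely dependent. That is, there are real numbers $w_i$, not all zero, with
\[
\sum_{i\in J}w_i=0,\qquad\sum_{i\in J}w_i(\Id-P)\xi_i=0.
\]
Rescale them so that $w_j=1=\max_i|w_i|$ for some $j$. Then $-\sum_{i\ne j}w_i\xi_i\in A_j$, and the Cauchy--Schwarz inequality gives
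\[
\delta_j^2\le\Big\|\sum_{i\in J}w_i\xi_i\Big\|^2=\Big\|\sum_{i\in J}w_iP(\xi_i-a)\Big\|^2\le q\,Q_J(\xi).
\]

\medskip
\noindent\underline{Proof of \eqref{eq:smallball}.}
Condition on the $\xi_i$ with $i\ne j$. This fixes $A_j$ and, by independence, leaves the law of $\xi_j$ unchanged. Since $\dim A_j\le r$, there are orthonormal vectors $u_1,\ldots,u_p$ such that each map $y\mapsto u_l^\top y$ is constant on $A_j$. By \eqref{eq:fan} and \eqref{eq:sandwich},
\[
\sum_{l=1}^p\mathrm{Var}\big(u_l^\top\xi_j\big)=\int_{(j-1)/n}^{j/n}\sum_{l=1}^pu_l^\top\Sigma(t)u_l\dd t\ge\frac{\ell}{n}.
\]
So one of these vectors, say $u$, satisfies $\mathrm{Var}(u^\top\xi_j)\ge\eta^2$. The density of the Gaussian variable $u^\top\xi_j$ is then at most $1/(\sqrt{2\pi}\,\eta)\le1/(2\eta)$. If $c$ is the value of $y\mapsto u^\top y$ on $A_j$, then $\delta_j\ge|u^\top\xi_j-c|$. The event $\delta_j<\eta/(2q)$ thus confines $u^\top\xi_j$ to a fixed interval of length $\eta/q$, and its conditional probability is at most $1/(2q)$. Taking expectations proves \eqref{eq:smallball}.\qed

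\end{document}
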